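# Adaptive finite element optimization of star-shaped boundaries: convergence and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimization of a star-shaped boundary, without regularization, for the Poisson equation in any dimension and the Stokes equations in the plane, with polynomial data. We analyze a variant of the adaptive sequential quadratic programming algorithm of Morin, Nochetto, Pauletti and Verani, whose iterates obey a prescribed but arbitrarily large Lipschitz bound. From any initial shape, all accumulation points are stationary. Suppose that one of them is a smooth nondegenerate minimizer satisfying an explicit slope condition, and that the tolerance parameter is small. Then, after finitely many iterations, the convergence is linear and a computable estimator is equivalent to the error in shape, state and adjoint. The error attains every rate $N^{-s}$, $s\le m/d$, that $N$ elements of degree $m$ permit for the optimal solution. The main tool is a monotonicity inequality for the shape gradient on domains with corners. For the exterior Bernoulli problem around a star-shaped polyhedron it suffices that the solution be strictly admissible and the parameter small.

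**Mathematics Subject Classification.** 49Q10, 49M25, 65N30, 65N50, 35R35.

**Keywords and phrases.** Shape optimization, adaptivity, optimal convergence rates, coarsening, two-norm discrepancy.

## 1. Shape optimization with iterates that have corners

Let $S$ be the unit sphere of $\mathbb R^d$ and $\hat x=x/|x|$. A positive Lipschitz function $r$ on $S$ defines the surface $\Gamma_r=\{r(\hat x)\hat x\}$. We let $\Omega_r$ be a bounded Lipschitz domain whose boundary consists of $\Gamma_r$ and a fixed polyhedral part $\Sigma$, possibly empty. The surface $\Gamma_r$ is either the outer boundary or the boundary of an obstacle. The *state equation* is

$$-\Delta u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega_r,\qquad u=0\ \text{ on }\Gamma_r,\qquad u=u_\Sigma\ \text{ on }\Sigma .\tag{1.1}$$

We treat the Stokes equations for $d=2$ and the Poisson equation for $d\ge2$. In the latter case $u$ is scalar, and pressures and divergence constraints are to be omitted throughout. The cost is

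$$J(r)=\langle\partial_\nu u-p\nu,z_\Sigma\rangle_\Sigma-\int_{\Omega_r}g\cdot u+\Psi(|\Omega_r|).\tag{1.2}$$

Here $f,g$ are polynomials, $u_\Sigma,z_\Sigma$ are continuous piecewise polynomials (of zero total flux for Stokes), and $\Psi$ is smooth. This covers forces, fluxes, and the energy $\int|\nabla u|^2-2f\cdot u$. We minimize $J$ over

$$\mathcal U_{\rm ad}=\{r\in W^{1,\infty}(S):\ r_-\le r\le r_+,\ |\nabla r|\le Lr\},\tag{1.3}$$

where $r_\pm$ are positive and continuous and $L$ is arbitrary. We call $r$ *strictly admissible* if it is smooth and satisfies these inequalities strictly, and we assume that such an $r$ exists. A shape $r$ is *stationary* if $J'(r)(\tilde r-r)\ge0$ for all $\tilde r\in\mathcal U_{\rm ad}$.

Morin, Nochetto, Pauletti and Verani [24] proposed an adaptive sequential quadratic programming (`ASQP`) algorithm for problems of this kind. It ties the accuracy of the finite element solves to the progress of the optimization, and it coarsens the mesh around corners that belong to an iterate but not to the optimal shape. They demonstrated this behavior numerically. The goal of this paper is to prove, for an algorithm of this type, that such *fake corners* neither obstruct convergence nor affect the asymptotic size of the meshes.

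**The two norms.** We call a strictly admissible $r^*$ a *nondegenerate minimizer* if

$$J'(r^*)=0,\qquad \Psi'(|\Omega_{r^*}|)>0,\qquad J''(r^*)[e,e]\ge\alpha_0\|e\|_{1/2}^2\quad\forall e\in C^\infty(S),$$

where $\alpha_0>0$ and $\|\cdot\|_{1/2}$ is the norm of $H^{1/2}(S)$. The Hessian controls only this norm, whereas Taylor expansions of $J$ need at least the Lipschitz norm. A shape with a fake corner of fixed angle can be arbitrarily close to $r^*$ in the first norm while staying far away in the second. Our first result bridges this gap, under the *slope condition*

$$|\nabla r^*|<\sqrt3\,r^*\quad\text{(Poisson)},\qquad |\nabla r^*|<\tfrac{\sqrt5}{2}\,r^*\quad\text{(Stokes)}.\tag{1.4}$$

This restricts the optimal shape only, and not $L$.

**Theorem 1.1** (monotonicity)**.** *Let $r^*$ be a nondegenerate minimizer satisfying (1.4). There are $\alpha,\delta_*>0$ such that*

$$J'(r)(r-r^*)\ge\alpha\|r-r^*\|_{1/2}^2\qquad\forall r\in\mathcal N:=\{r\in\mathcal U_{\rm ad}:\|r-r^*\|_{1/2}\le\delta_*\}.\tag{1.5}$$

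In particular, $\mathcal N$ contains no other stationary shape, with or without corners.

**The adaptive algorithm.** We represent shapes by maps $x\mapsto H(x)x$ of a reference polyhedron, and use finite elements of degree $m\ge1$ on bisection meshes. The algorithm, stated in Section 5, has one tolerance parameter $\theta\in(0,1)$ and iterates

$$\texttt{ESTIMATE}\ \to\ \texttt{OPTIMIZE}\ \to\ \texttt{REMESH}.$$

It produces meshes $\mathcal T_k$, maps $H_k$ with shapes $r_k$, discrete states and adjoints $W_k,Y_k$, and estimators $\mathcal E_k$. Let $(H^*,w^*,y^*)$ be the map, state and adjoint of $r^*$, as defined in Section 2. The total error, in the energy norms, is

$$\mathrm{Err}_k=\|H_k-H^*\|+\|W_k-w^*\|+\|Y_k-y^*\|+h_{\mathcal T_k}^m ,$$

where $h_{\mathcal T}$ is the largest element size. It dominates $\|r_k-r^*\|_{1/2}$. We let $\sigma(N)$ be the best error with which $(H^*,w^*,y^*)$ can be approximated on any bisection mesh with at most $N$ elements.

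**Theorem 1.2** (convergence and optimality)**.** *For every $\theta$ and every discrete admissible initial shape, all accumulation points of $(r_k)$ in $C(S)$ are stationary.*

*Let $r^*$ be a nondegenerate minimizer satisfying (1.4), or just (1.5). There is $\theta_*>0$ with the following property. If $\theta\le\theta_*$ and $r^*$ is an accumulation point of $(r_k)$, then there is $k_0$ such that for all $k\ge k_0$ and $j\ge0$*

$$\mathrm{Err}_k\approx\mathcal E_k,\qquad \mathrm{Err}_{k+j}\lesssim(3/4)^{j/2}\,\mathrm{Err}_k,\qquad \mathrm{Err}_k\lesssim\sigma(c\,\#\mathcal T_k)+(\#\mathcal T_k)^{-m/d}.\tag{1.6}$$

*The constants in (1.6) depend neither on $\theta$ nor on the initial shape. Every mesh used in iteration $k\ge k_0$ has at most $C(\theta)(\#\mathcal T_k+\#\mathcal T_{k+1})$ elements.*

The last bound in (1.6) involves only the optimal solution. The singularities of the intermediate domains do not enter it.

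The *exterior Bernoulli problem* is the Poisson case with $\Sigma=\partial K$, outer boundary $\Gamma_r$, $f=g=0$, $u_\Sigma=z_\Sigma=1$ and $\Psi(v)=\lambda v$, $\lambda>0$. Let $K$ be a polyhedron that is star-shaped with respect to a ball centered at the origin. Then the free boundary of the solution is a smooth radial graph $r^*$ (see Sect. 7).

**Theorem 1.3** (Bernoulli problem)**.** *Let the constraints (1.3) be loose enough for this $r^*$ to be strictly admissible. Then $r_k\to r^*$ for every $\theta$ and every discrete admissible initial shape. For $\theta\le\theta_*$ all conclusions of Theorem 1.2 hold, whether or not $r^*$ satisfies (1.4). If moreover $d=2$, then $\mathrm{Err}_k\lesssim(\#\mathcal T_k)^{-m/2}$ for $k\ge k_0$.*

**Prior work.** The two-norm discrepancy was studied by Dambrine and Pierre [12] and by Eppler, Harbrecht and Schneider [15], who derived a priori error estimates in smooth neighborhoods of the optimal shape. A priori estimates for regularized graph problems are in [16, 23]. Dambrine, Geiersbach and Harbrecht [11] analyze a stochastic gradient method under two norms, with an application to the Bernoulli problem among convex shapes. Deckelnick, Herbert and Hinze [13, 14] prove global convergence of $W^{1,\infty}$ steepest descent in the sense of stationarity, and Blank and Rupprecht [8] do so for projected gradients in a two-norm setting. The error estimates of [20, 21] concern smooth gradient flows on bounded time intervals. Giacomini, Pantz and Trabelsi [19] certify descent by a posteriori estimates. We know of no earlier proof of optimal rates for an adaptive shape optimization algorithm.

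We borrow the alternation of error reduction and coarsening from Cohen, Dahmen and DeVore [10] and Binev, Dahmen and DeVore [6]. The vector field used to prove Theorem 1.1 is the one behind Allard's tilt-excess inequality [3].

**Outline.** Section 2 contains the Lagrangian formalism, and Section 3 the proof of Theorem 1.1. In Section 4 we derive the a posteriori estimates. We present the algorithm in Section 5 and prove Theorem 1.2 in Section 6. Section 7 treats the Bernoulli problem, and Section 8 discusses the scope of the results.

Constants in $\lesssim$ and $\approx$ depend only on the data, the objects fixed in Section 2.1, and $r^*$ where it appears.

## 2. Lagrangian formalism on a reference domain

### 2.1. Maps and meshes

Fix a polyhedral surface $\Gamma_D$, star-shaped with respect to a ball centered at the origin. Let $r_D$ be its radial function and $D=\Omega_{r_D}$. Fix $\tau\ne1$ such that the closed collar $\mathcal C$ between $\Gamma_D$ and $\tau\Gamma_D$ lies in $D\cup\Gamma_D$. We assume $\tau r_D<r_-$ if $\tau<1$, and $\tau r_D>r_+$ if $\tau>1$.

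We write $\|\cdot\|$ and $\|\cdot\|_{1,\infty}$ for the norms of $H^1(D)$ and $W^{1,\infty}(D)$. For a Lipschitz function $H$ we set $\Phi_H(x)=H(x)x$ and $r_H(\hat x)=|x|H(x)$ for $x\in\Gamma_D$. The admissible maps form the convex set

$$\mathcal K=\{H:\ H=1\text{ off }\mathcal C,\ \ \|H\|_{1,\infty}\le\Lambda,\ \ H+x\cdot\nabla H\ge1/\Lambda,\ \ r_H\in\mathcal U_{\rm ad}\}.$$

Each $\Phi_H$, $H\in\mathcal K$, increases along rays and maps $D$ onto $\Omega_{r_H}$ with uniform bi-Lipschitz bounds. Differences of admissible maps lie in $\mathbb V=\{V\in H^1(D):V=0\text{ off }\mathcal C\}$.

Many maps describe the same shape, and we single out one. Define $t(x)\in[0,1]$ on $\mathcal C$ by $|x|=(1-t+t\tau)r_D(\hat x)$. Let $r^\delta$ be the standard mollification, at scale $\delta$, of the $0$-homogeneous extension of $r$. Put

$$|x|\,Er(x)=t\,\tau r_D(\hat x)+(1-t)\,r^{\gamma t}(\hat x)\quad\text{in }\mathcal C,\qquad Er=1\quad\text{off }\mathcal C .$$

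This is Gagliardo's extension, so

$$\|Er-E\tilde r\|\approx\|r-\tilde r\|_{1/2},\qquad \|Er-E\tilde r\|_{1,\infty}\lesssim\|r-\tilde r\|_{W^{1,\infty}(S)}.\tag{2.1}$$

Along a ray, the $t$-derivative of $|x|Er$ is $\tau r_D-r+O(\gamma)$. We may therefore fix $\gamma$ small and $\Lambda$ large so that $Er$ belongs to $\mathcal K$, even with $\Lambda/2$ in place of $\Lambda$, for all $r\in\mathcal U_{\rm ad}$. Note that $\mathcal U_{\rm ad}$ is compact in $C(S)$ and in $H^{1/2}(S)$, so the two topologies agree on it.

All meshes are conforming refinements, by newest vertex bisection, of a macro mesh satisfying the matching condition of [27]. We assume that $\mathcal C$ is a union of macro elements, on each of which $t$ is affine. We also assume that $u_\Sigma,z_\Sigma$ extend to finite element functions of degree $m$ on the macro mesh that vanish in $\mathcal C$.

We set $h_T=|T|^{1/d}$ and let $\omega_T$ be the patch around $T$. The mesh $\mathcal T^{(1)}$ is the smallest conforming refinement of $\mathcal T$ in which every element is bisected, and $\mathcal T^{(n)}$ results from $n$ such steps. One has $\#\mathcal T^{(1)}\lesssim\#\mathcal T$ [17].

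Let $I_{\mathcal T}$ be the Scott–Zhang projector [26] onto continuous piecewise polynomials of degree $m$, chosen to preserve $\mathbb V$ and $H^1_0(D)$. Let $\mathcal K(\mathcal T)$ be the set of such piecewise polynomials in $\mathcal K$. A *design* is a pair $(\mathcal T,H)$ with $H\in\mathcal K(\mathcal T)$.

**Lemma 2.1** (density)**.** *If $r$ is strictly admissible, then $I_{\mathcal T}Er\in\mathcal K(\mathcal T)$ once $h_{\mathcal T}$ is small. For every $r\in\mathcal U_{\rm ad}$, the $H^1$ distance from $Er$ to $\mathcal K(\mathcal T)$ tends to zero with $h_{\mathcal T}$.*

*Proof.* In the first case $Er$ is smooth on each closed macro element. Thus $I_{\mathcal T}Er\to Er$ in $W^{1,\infty}$, and strict inequalities persist. A general $r$ is an $H^{1/2}$ limit of strictly admissible shapes: take a convex combination with such a shape and mollify. □

We may thus take the macro mesh so fine that it carries a design.

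### 2.2. State, adjoint and shape derivative

The adjoint pair $y=(z,q)$ solves (1.1) with data $g,z_\Sigma$. Together with $w=(u,p)$ it is the stationary point of

$$\int_{\Omega}\big(\nabla u:\nabla z-p\operatorname{div}z-q\operatorname{div}u-f\cdot z-g\cdot u\big)+\Psi(|\Omega|),$$

and the stationary value is $J$. We pull this expression back to $D$ by $\Phi_H$, and call it $\mathcal L(H;w,y)$. Its bilinear part is $B_H$, and its stationary point is $(w_H,y_H)$. The variations range over $\mathbb X=H^1_0(D)^d\times L^2(D)/\mathbb R$, or $\mathbb X=H^1_0(D)$ for Poisson. We denote the energy norm by $\|\cdot\|$ as well.

The form $B_H$ is symmetric and defines an isomorphism of $\mathbb X$, uniformly for $H\in\mathcal K$. For Stokes this holds because the $\Omega_r$ are John domains with a common constant [2]. Writing $J(H)=J(r_H)$, we have

$$\mathcal L(H;W,Y)-J(H)=B_H[W-w_H,Y-y_H]\tag{2.2}$$

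for all $W,Y$ with the correct boundary values.

The coefficients of $\mathcal L$ are smooth functions of $(x,H,\nabla H)$. Hence $J$ is smooth in the Lipschitz norm, $J'(H)=\partial_H\mathcal L(H;w_H,y_H)$, and for $H,H+V\in\mathcal K$

$$\|w_{H+V}-w_H\|+\|y_{H+V}-y_H\|\lesssim\|V\|_{1,\infty},\qquad J(H+V)\le J(H)+J'(H)V+C\|V\|_{1,\infty}^2.\tag{2.3}$$

Dominated convergence gives the following continuity property.

**(C)** If $H_n\to H$ in $H^1$ within $\mathcal K$, then $w_{H_n}\to w_H$, $y_{H_n}\to y_H$ and $J(H_n)\to J(H)$. If also $W_n\to w_H$ and $Y_n\to y_H$, then $\partial_H\mathcal L(H_n;W_n,Y_n)\to J'(H)$, uniformly on bounded subsets of $\mathbb V\cap W^{1,\infty}$.

We also need the derivative in physical coordinates. For a Lipschitz field $X$ vanishing near $\Sigma$, the derivative of $J$ along $(\mathrm{id}+tX)\Omega$ at $t=0$ is

$$\begin{aligned}\int_\Omega&\big(\nabla u:\nabla z-f\cdot z-g\cdot u+\Psi'(|\Omega|)\big)\operatorname{div}X-(\nabla f\,X)\cdot z-(\nabla g\,X)\cdot u\\&-(\nabla u\,\nabla X):(\nabla z-qI)-(\nabla z\,\nabla X):(\nabla u-pI).\end{aligned}\tag{2.4}$$

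If $\Gamma_r$ is smooth, this equals $\int_{\Gamma_r}\big(\Psi'(|\Omega|)-\partial_\nu u\cdot\partial_\nu z\big)X\cdot\nu$.

### 2.3. Estimates around a minimizer

Let $r^*$ be a nondegenerate minimizer. We set $H^*=Er^*$, $w^*=w_{H^*}$, $y^*=y_{H^*}$, $J^*=J(r^*)$ and $\delta_H=\|H-H^*\|$.

**Lemma 2.2** (mixed norm estimates)**.** *Let $H\in\mathcal K$, let $V\in\mathbb V$ be Lipschitz, and let $\|W-w_H\|+\|Y-y_H\|\le\eta$. Then*

$$\|w_H-w^*\|+\|y_H-y^*\|\lesssim\delta_H,\tag{2.5}$$

$$|J'(H)V|\lesssim\delta_H\|V\|+\delta_H^2\|V\|_{1,\infty},\tag{2.6}$$

$$|\partial_H\mathcal L(H;W,Y)V-J'(H)V|\lesssim\eta\|V\|+\eta(\eta+\delta_H)\|V\|_{1,\infty}.\tag{2.7}$$

*If $H+V\in\mathcal K$ and $0\le\mu\le1$, then*

$$J(H+\mu V)\le J(H)+\mu J'(H)V+C\mu^2(\|V\|^2+\delta_H^2).\tag{2.8}$$

*Finally $|J''(H^*)[V,V]|\lesssim\|V\|^2$, and if $H^*+V\in\mathcal K$ then*

$$J(H^*+V)=J^*+\tfrac12J''(H^*)[V,V]+O(\|V\|_{1,\infty}\|V\|^2).\tag{2.9}$$

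*Proof.* For $a,b\in\mathbb X$ write

$$\mathcal L(H;w^*+a,y^*+b)=\mathcal L_0(H)+\ell_1(H)a+\ell_2(H)b+B_H[a,b].$$

Then $\mathcal L_0'(H^*)=0$ and $\ell_i(H^*)=0$. The dependence on $H$ is confined to $\mathcal C$, where $w^*,y^*$ have bounded velocity gradients and pressures because $r^*$ is smooth. By the Cauchy–Schwarz inequality, the following bounds hold throughout $\mathcal K$, for derivatives in the direction $V$:

$$\begin{gathered}|\mathcal L_0''[V,\tilde V]|\lesssim\|V\|\|\tilde V\|,\qquad|\mathcal L_0'''|\lesssim\|V\|_{1,\infty}\|V\|^2,\\ \|\ell_i'\|\lesssim\|V\|,\qquad\|\ell_i''\|\lesssim\|V\|_{1,\infty}\|V\|,\qquad\|B^{(j)}\|\lesssim\|V\|_{1,\infty}^j .\end{gathered}$$

Since $w_H-w^*=-B_H^{-1}\ell_2(H)$ and $y_H-y^*=-B_H^{-1}\ell_1(H)$, we obtain (2.5). Differentiating the decomposition in $H$ then gives (2.6) and (2.7).

The residuals of $w_H,y_H$ for the map $H+\mu V$ are $O(\mu(\|V\|+\delta_H))$. By (2.2), $J(H+\mu V)$ thus differs from $\mathcal L(H+\mu V;w_H,y_H)$ by the square of this quantity. A Taylor expansion of the latter yields (2.8).

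The last two assertions follow by expanding $J=\mathcal L_0-\ell_1B^{-1}\ell_2$ at $H^*$. □

Suppose that (1.5) holds. Integrating it along segments, and using (2.8) at $H^*$ with (2.1), we obtain for $H\in\mathcal K$ with $r_H\in\mathcal N$

$$J(H)-J^*\approx\|r_H-r^*\|_{1/2}^2\lesssim J'(H)(H-H^*).\tag{2.10}$$

The upper bound $J(H)-J^*\lesssim\|r_H-r^*\|_{1/2}^2$ holds on all of $\mathcal K$.

## 3. The shape gradient on domains with fake corners

We now prove Theorem 1.1. The starting point is that $r-r^*$, however rough, is the trace on $\Gamma_r$ of one fixed smooth vector field.

Write $\Omega^*,\Gamma^*$ for the optimal domain and surface, and set $\Omega=\Omega_r$, $e=r-r^*$, $\epsilon=\|e\|_{1/2}$. The symbol $o(\cdot)$ refers to $\epsilon\to0$, equivalently $\|e\|_\infty\to0$, within $\mathcal U_{\rm ad}$. Let $\rho(x)=|x|-r^*(\hat x)$. Let $X$ be a smooth field, supported in a thin neighborhood of $\Gamma^*$, and equal to $\rho\hat x$ near $\Gamma^*$. Then $J'(r)e$ is given by (2.4) for small $\epsilon$. On $\Gamma^*$ we have

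$$\nabla X=\hat x\otimes\nabla\rho,\qquad \hat x\cdot\nabla\rho=1,\qquad|\nabla\rho|^2=1+|\nabla r^*|^2/r^{*2}.$$

We use two elementary facts about a function $F$ that is smooth near $\Gamma^*$ and vanishes on $\Gamma^*$. Traces are regarded as functions on $S$, and $\partial_r$ is the radial derivative.

- **(F1)** The trace of $F$ on $\Gamma_r$ is $e\,\partial_rF|_{\Gamma^*}+o(\epsilon)$ in $H^{1/2}$. Indeed, the remainder has the form $e^2F_2(\hat x,e)$ with $F_2$ smooth, so its norm is $\lesssim\|e\|_\infty\epsilon$.
- **(F2)** $\int_\Omega F-\int_{\Omega^*}F=\int_Sc_Fe^2+o(\epsilon^2)$ with $c_F$ continuous, and $\|F\|_{L^2(\Omega\setminus\Omega^*)}=o(\epsilon)$. This follows by integration along rays.

### 3.1. A Rellich identity

Let $(\bar u,\bar p)$ and $(\bar z,\bar q)$ be the state and adjoint in $\Omega^*$, extended smoothly across $\Gamma^*$. For Stokes we extend the stream functions, so that $\bar u,\bar z$ stay divergence free. Stationarity means

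$$\partial_\nu\bar u\cdot\partial_\nu\bar z=\Psi'(|\Omega^*|)>0\quad\text{on }\Gamma^*.\tag{3.1}$$

The two factors are scalars, or tangent vectors to a curve. Hence $\partial_r\bar u\neq0$ and $\partial_r\bar z=\beta\,\partial_r\bar u$ on $\Gamma^*$, for a smooth function $\beta\approx1$ on $\mathbb R^d$.

In $\Omega$ we set $a=u-\bar u$, $b=z-\bar z$, $\pi_a=p-\bar p$ and $\pi_b=q-\bar q$, with $\pi_a,\pi_b$ of zero mean. The pair $(a,\pi_a)$ solves (1.1) with $a=0$ on $\Sigma$ and $a=-\bar u$ on $\Gamma_r$. Its right-hand side is supported in $\Omega\setminus\Omega^*$ and has $L^2$ norm $o(\epsilon)$, by (F2). The same holds for $(b,\pi_b)$. By (F1),

$$\|a\|_{H^1(\Omega)}\approx\|b\|_{H^1(\Omega)}\approx\epsilon,\qquad\|\pi_a\|_{L^2(\Omega)}+\|\pi_b\|_{L^2(\Omega)}\lesssim\epsilon.\tag{3.2}$$

**Lemma 3.1** (expansion of the shape gradient)**.** *There is a continuous quadratic form $c$ on $L^2(S)$ such that $J'(r)e=\mathcal Q_\Omega(a,b)+c(e)+o(\epsilon^2)$, where*

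$$\mathcal Q_\Omega(a,b)=\int_\Omega(2+\operatorname{div}X)\nabla a:\nabla b-(\nabla a\,\nabla X):(\nabla b-\pi_bI)-(\nabla b\,\nabla X):(\nabla a-\pi_aI).$$

*Proof.* Replacing $\Psi'(|\Omega|)$ by $\Psi'(|\Omega^*|)$ in (2.4) changes it by $\Psi''(|\Omega^*|)(\int_Sr^{*d-1}e)^2+o(\epsilon^2)$, which goes into $c(e)$. We sort the remaining terms by their degree in $(a,\pi_a,b,\pi_b)$. Those of degree two give $\mathcal Q_\Omega(a,b)-2\int_\Omega\nabla a:\nabla b$.

The integrand of degree zero is smooth, and its integral over $\Omega^*$ is zero because $X=0$ on $\Gamma^*$. On $\Gamma^*$ it equals $\Psi'(|\Omega^*|)-\nabla\bar u:\nabla\bar z=0$. By (F2) it contributes to $c(e)$.

Let $\mathsf S=\nabla\bar z-\bar qI$. The part linear in $(a,\pi_a)$ is

$$I_a=\int_\Omega(\nabla a:\mathsf S-g\cdot a)\operatorname{div}X-(\nabla g\,X)\cdot a-(\nabla a\,\nabla X):\mathsf S-(\nabla\bar z\,\nabla X):(\nabla a-\pi_aI).$$

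Define

$$\Xi_{ij}=\sum_k\partial_k(X_k\mathsf S_{ij}-X_j\mathsf S_{ik}),\qquad \xi=\nabla\bar z\,X .$$

We have $\operatorname{div}a=\operatorname{div}\bar z=0$, and $\operatorname{div}\mathsf S=-g$ up to $o(\epsilon)$ in $L^2(\Omega)$. The product rule therefore gives

$$I_a=\int_\Omega\big(\nabla a:\Xi-\operatorname{div}((g\cdot a)X)\big)-\int_\Omega(\nabla a-\pi_aI):\nabla\xi+o(\epsilon^2).\tag{3.3}$$

The rows of $\Xi$ are divergence free and $u=0$ on $\Gamma_r$, so the first integral vanishes when $a$ is replaced by $u$. It thus equals $\int_\Omega F$ with $F=\operatorname{div}((g\cdot\bar u)X)-\nabla\bar u:\Xi$. For the same reason $\int_{\Omega^*}F=0$. On $\Gamma^*$ we have $\Xi\nabla\rho=0$ and $\nabla\bar u=\partial_r\bar u\otimes\nabla\rho$, so $F=0$ there. By (F2) this integral also contributes to $c(e)$.

For the second integral, note that $\xi+b$ vanishes on $\Sigma$ and equals $\rho\,\partial_r\bar z-\bar z$ on $\Gamma_r$. The latter function vanishes to second order on $\Gamma^*$. By (F1), $\xi+b=v_0+v_1$ with $v_0\in H^1_0(\Omega)$ and $\|v_1\|_{H^1}=o(\epsilon)$. Moreover $\|v_0\|_{L^2(\Omega\setminus\Omega^*)}\lesssim\epsilon$. Testing the equation for $a$ with $v_0$, we find $\int_\Omega(\nabla a-\pi_aI):\nabla(\xi+b)=o(\epsilon^2)$. Hence

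$$-\int_\Omega(\nabla a-\pi_aI):\nabla\xi=\int_\Omega\nabla a:\nabla b+o(\epsilon^2).$$

The part linear in $(b,\pi_b)$ is symmetric and supplies the second copy of $\int_\Omega\nabla a:\nabla b$. □

For $\varphi\in H^{1/2}(S)$, let $a_\varphi$ solve the homogeneous state equation in $\Omega^*$, with trace $-\varphi\,\partial_r\bar u$ on $\Gamma^*$, zero trace on $\Sigma$, and pressure of zero mean. Define $b_\varphi$ likewise with $\bar z$. We claim that

$$\mathcal Q_{\Omega^*}(a_\varphi,b_\varphi)+c(\varphi)\ge\alpha_0\|\varphi\|_{1/2}^2.\tag{3.4}$$

By continuity we may assume that $\varphi$ is smooth. Then $a_\varphi,b_\varphi$ and their pressures extend smoothly across $\Gamma^*$. For $e=t\varphi$, stability of (1.1) shows that $a/t-a_\varphi$ and $b/t-b_\varphi$ tend to zero in the energy norm of $\Omega$, pressures included. By Lemma 3.1, the left side of (3.4) is $\lim_{t\to0}t^{-1}J'(r^*+t\varphi)\varphi=J''(r^*)[\varphi,\varphi]$.

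### 3.2. Proof of Theorem 1.1

Suppose that $r_n\in\mathcal U_{\rm ad}$, $0<\epsilon_n\to0$ and $\limsup\epsilon_n^{-2}J'(r_n)e_n\le0$. Write $\Omega_n,\Gamma_n$ for the domains and surfaces. Extend $a_n,b_n$ to $\mathbb R^d$ with uniformly bounded extension operators, and extend the pressures by zero.

*Step 1: splitting.* Along a subsequence, $e_n/\epsilon_n\to\varphi$ weakly in $H^{1/2}$ and strongly in $L^2$. By (3.2) we may also assume that $a_n/\epsilon_n$ and $b_n/\epsilon_n$ converge weakly in $H^1(\mathbb R^d)$, to $a_0$ and $b_0$, and that the scaled pressures converge weakly in $L^2$. The traces on $\Gamma_n$ and $\Gamma^*$ of a bounded sequence in $H^1$ differ by $o(1)$ in $L^2(S)$. Hence $a_0=a_\varphi$ and $b_0=b_\varphi$ in $\Omega^*$.

Let $\tilde a_n=a_n/\epsilon_n-a_0$, and define $\tilde b_n,\tilde\pi_{a,n},\tilde\pi_{b,n}$ in the same way. These tend to zero weakly, and $1_{\Omega_n}\to1_{\Omega^*}$ almost everywhere. The mixed terms in $\mathcal Q$ therefore vanish in the limit. Lemma 3.1 and (3.4) give

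$$\alpha_0\|\varphi\|_{1/2}^2+\limsup\mathcal Q_{\Omega_n}(\tilde a_n,\tilde b_n)\le0.\tag{3.5}$$

*Step 2: equations for the remainders.* The pairs $(\tilde a_n,\tilde\pi_{a,n})$ and $(\tilde b_n,\tilde\pi_{b,n})$ solve the homogeneous equations in $\Omega_n$, up to residuals that tend to zero in $H^{-1}(\Omega_n)\times L^2(\Omega_n)$. This is because $|\Omega_n\setminus\Omega^*|\to0$, and because weak limits of bounded sequences $v_n\in H_0^1(\Omega_n)$ belong to $H^1_0(\Omega^*)$. The same holds for $\beta(\tilde a_n,\tilde\pi_{a,n})$, since the commutator terms tend to zero weakly in $L^2$, and strongly in $L^2$ in the divergence equation.

A fixed $H^1$ function with zero trace on $\Gamma^*$ is a limit of functions vanishing near $\Gamma^*$. Its trace on $\Gamma_n$ thus tends to zero in $H^{1/2}$. This applies to $b_0-\beta a_0$. Moreover $\bar z-\beta\bar u$ vanishes to second order on $\Gamma^*$. By (F1), the trace of $\tilde b_n-\beta\tilde a_n$ on $\Gamma_n$ tends to zero, and stability yields

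$$\nabla\tilde b_n=\beta\nabla\tilde a_n+o(1)\quad\text{in }L^2(\Omega_n).\tag{3.6}$$

*Step 3: the pressure terms.* For Stokes, $\partial_r\bar u$ is tangent to $\Gamma^*$. Hence $(\nabla X)a_0$ has zero trace on $\Gamma^*$, and $(\nabla X)\bar u$ vanishes there to second order. As in Step 2, $(\nabla X)\tilde a_n$ is within $o(1)$ of $H^1_0(\Omega_n)$. We use it to test the equation for $\tilde b_n$. Since $\tilde a_n\to0$ in $L^2$, we obtain

$$\int_{\Omega_n}\tilde\pi_{b,n}\operatorname{tr}(\nabla\tilde a_n\nabla X)=\int_{\Omega_n}\nabla\tilde b_n:(\nabla X\,\nabla\tilde a_n)+o(1).$$

The same holds with $a$ and $b$ exchanged.

*Step 4: positivity.* Let $A=\nabla\tilde a_n$. By (3.6) and Step 3,

$$\mathcal Q_{\Omega_n}(\tilde a_n,\tilde b_n)=\int_{\Omega_n}\beta\Big[(2+\operatorname{div}X)|A|^2-2(A\nabla X):A+2A:(\nabla X\,A)\Big]+o(1),$$

where the last term in the bracket is absent for Poisson.

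On $\Gamma^*$ we have $\operatorname{div}X=1$, and the eigenvalues of $\nabla X+\nabla X^T$ lie between $1-|\nabla\rho|$ and $1+|\nabla\rho|$. The bracket is therefore at least $(2-|\nabla\rho|)|A|^2$ for Poisson, and at least $(3-2|\nabla\rho|)|A|^2$ for Stokes. By (1.4) it is $\gtrsim|A|^2$ in a neighborhood of $\Gamma^*$. Off the support of $X$ it equals $2|A|^2$. On the rest of $\Omega_n$, we have $A\to0$ in $L^2$ by interior regularity.

Now (3.5) forces $\varphi=0$ and $\|\nabla\tilde a_n\|_{L^2(\Omega_n)}\to0$. Then $a_0=0$ in $\Omega^*$ and $\|a_n\|_{H^1(\Omega_n)}=o(\epsilon_n)$, which contradicts (3.2). □

## 4. A posteriori error estimation

### 4.1. Residuals

We call a function *tame* on $\mathcal T$ if, on each element, it is a quotient $P/Q$ of polynomials of bounded degree with $Q\approx1$. A functional $R(v)=\int_DF\cdot\nabla v+F_0v$ on $H^1_0(D)$ or on $\mathbb V$ is tame if $F$ and $F_0$ are. For a design $(\mathcal T,H)$, all derivatives of $\mathcal L$ at discrete arguments have tame coefficients, with powers of $\det\nabla\Phi_H$ as denominators. We set

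$$\zeta_T(R)^2=h_T^2\|F_0-\operatorname{div}F\|_{L^2(T)}^2+h_T\|[\![F\cdot\nu]\!]\|_{L^2(\partial T)}^2 .$$

Elements and faces on which all test functions vanish are omitted. For the test space $\mathbb V$, the jump on $\Gamma_D$ means $F\cdot\nu$.

**Lemma 4.1** (residual bounds)**.** *Let $R$ be tame on $\mathcal T$.*

(i) $|R(v-I_{\mathcal T}v)|\lesssim\sum_T\zeta_T(R)\|\nabla v\|_{L^2(\omega_T)}$.

(ii) *For each $T$ there is a test function $\phi_T$, supported in $\omega_T$, with $R(\phi_T)=\zeta_T(R)$ and $\|\phi_T\|_{1,\infty}\lesssim|T|^{-1/2}$.*

(iii) *The elements $T'\subset T$ of $\mathcal T^{(n)}$ satisfy $\sum_{T'}\zeta_{T'}(R)^2\le2^{-n/d}\zeta_T(R)^2$.*

*Proof.* Part (i) is elementwise integration by parts, and (iii) holds because new faces carry no jumps. For (ii), each element or face residual is again a quotient $P/Q$ with $Q\approx1$. Verfürth's argument [29] applies when we test with a bubble function times $P$, and no oscillation term arises. It produces a piecewise polynomial $\phi_T$ of bounded degree with $R(\phi_T)=\zeta_T(R)$ and $\|\nabla\phi_T\|_{L^2}\lesssim1$. An inverse estimate concludes the proof. □

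Let $\mathbb X(\mathcal T)\subset\mathbb X$ consist of continuous velocities of degree $m$ and discontinuous pressures of degree $m-1$. We write $\operatorname{dist}(w,\mathcal T)$ for the distance from $w$ to the discrete functions with the same boundary values.

For a discrete state $W$, add the squares of three quantities: the dual norm of its residual on $\mathbb X(\mathcal T)$, the indicators $\zeta_T$ of its momentum residual, and the $L^2$ norm of its divergence residual. By Lemma 4.1(i)–(ii), this computable quadratic function of $W$ is equivalent to $\|w_H-W\|^2$. The *discrete state* of the design is its minimizer, and the discrete adjoint $Y$ is defined in the same way. This avoids a discrete inf-sup condition on deformed meshes.

We let $\eta(\mathcal T,H)^2$ be a fixed multiple of the sum of the two minimal values. In view of (2.2), we can choose the multiple so that

$$\eta\approx\|w_H-W\|+\|y_H-Y\|\approx\operatorname{dist}(w_H,\mathcal T)+\operatorname{dist}(y_H,\mathcal T),\qquad|J(H)-\mathcal L(H;W,Y)|\le\eta^2.\tag{4.1}$$

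**Lemma 4.2** (error reduction)**.** *For each $\kappa>0$ there is $n$ such that $\eta(\mathcal T^{(n)},H)\le\kappa\,\eta(\mathcal T,H)$ for all designs.*

*Proof.* We first show that the Riesz representative $v\in H^1_0(D)$ of a tame functional $R$ can be approximated to any relative accuracy after a bounded number of refinements. This is the mechanism of [25].

By Lemma 4.1, $|R(v-I_{\mathcal T^{(n)}}v)|\lesssim2^{-n/(2d)}\|v\|^2$. For a fixed large $n$, the dual norm of $R$ on the discrete space of $\mathcal T^{(n)}$ is therefore $\gtrsim\|v\|$. So the orthogonal projection $v_1$ of $v$ onto that space satisfies $\|v-v_1\|\le q\|v\|$, with a fixed $q<1$. The difference $v-v_1$ represents a functional that is tame on $\mathcal T^{(n)}$ with the same bounds, and we can repeat the argument. For a divergence residual the representative is a piecewise polynomial of bounded degree, and the same conclusion follows from an inverse estimate.

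Let $\mathcal B:\mathbb X\to\mathbb X$ be the selfadjoint operator of $B_H$. There are fixed $\omega>0$ and $q'<1$ with $\|I-\omega\mathcal B^2\|\le q'$. For discrete $W$, the element $\mathcal B(w_H-W)$ represents a residual of the above kind. We approximate it by a discrete $v_1$, and then approximate $\mathcal Bv_1$ by a discrete $v_2$. After a bounded number of refinements,

$$\|w_H-W-\omega v_2\|\le\tfrac12(1+q')\|w_H-W\|.$$

Iterate this, do the same for $y_H$, and use (4.1). □

### 4.2. The estimator

The *gradient* of a design is the tame functional $G=\partial_H\mathcal L(H;W,Y)$ on $\mathbb V$. Its coefficients are quadratic in $(W,Y)$, and we control them only in $L^1$. We therefore truncate its indicators. For any refinement $\mathcal T'$ of $\mathcal T$, set

$$\zeta(\mathcal T',G)^2=\sum_{T\in\mathcal T'}\min\{\zeta_T(G)^2,\ |T|^{1/2}\zeta_T(G)\}.$$

Lemma 4.1(iii) and the Cauchy–Schwarz inequality give

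$$\zeta(\mathcal T^{(n)},G)^2\le2^{-n/(2d)}\zeta(\mathcal T,G)^2.\tag{4.2}$$

To a design we attach the following computable quantities, where $\zeta=\zeta(\mathcal T,G)$:

$$\begin{aligned}\chi&=\max\{-G(V)-\tfrac12\|V\|^2:\ H+V\in\mathcal K(\mathcal T)\},\\ \mathcal E^2&=\chi+\zeta^2+\eta^2+\|H-Er_H\|^2+h_{\mathcal T}^{2m},\\ J^+&=\mathcal L(H;W,Y)+2\eta^2,\\ M&=J^++\|H-Er_H\|^2+h_{\mathcal T}^{2m}.\end{aligned}$$

We call $M$ the *merit* of the design. By (4.1),

$$J(H)+\eta^2\le J^+\le J(H)+3\eta^2.\tag{4.3}$$

Let $r^*$ be a nondegenerate minimizer, and define $\mathrm{Err}$ for any design as in Section 1. By (2.1), (2.5), (4.1) and the trace theorem,

$$\delta_H\approx\|r_H-r^*\|_{1/2}+\|H-Er_H\|,\qquad\mathrm{Err}\approx\delta_H+\eta+h_{\mathcal T}^m.\tag{4.4}$$

By Lemma 2.1 there is $h_*>0$ such that $I_{\mathcal T}H^*\in\mathcal K(\mathcal T)$ whenever $h_{\mathcal T}\le h_*$.

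**Lemma 4.3** (discrete gradient)**.** *Every design satisfies $\chi+\zeta^2\lesssim(\delta_H+\eta)^2$. If $\mathcal T'$ refines $\mathcal T$, $\zeta'=\zeta(\mathcal T',G)$ and $V^\circ=I_{\mathcal T'}H^*-H$, then $\|V^\circ\|\lesssim\delta_H$ and*

$$|G(V^\circ)-J'(H)(H^*-H)|\lesssim(\eta+\zeta')(\delta_H+\eta+\zeta').\tag{4.5}$$

*Proof.* Let $A=\delta_H+\eta$. By (2.6) and (2.7),

$$|G(V)|\lesssim A\|V\|+A^2\|V\|_{1,\infty}.$$

This gives $\chi\lesssim A^2$. The function $\phi=\sum_T\min\{\zeta_T,|T|^{1/2}\}\phi_T$ satisfies $G(\phi)=\zeta^2$, $\|\phi\|\lesssim\zeta$ and $\|\phi\|_{1,\infty}\lesssim1$. Hence $\zeta^2\lesssim A\zeta+A^2$.

With $v=H^*-H$ we have $V^\circ=I_{\mathcal T'}v$, so $\|V^\circ\|\lesssim\delta_H$. We bound $G(v)-J'(H)v$ by (2.7), and $G(v-I_{\mathcal T'}v)$ by Lemma 4.1(i). In the latter sum, the elements with $\zeta_T\le|T|^{1/2}$ contribute $\lesssim\zeta'\delta_H$. The others contribute $\lesssim\zeta'^2$, because $\|\nabla v\|_{L^2(\omega_T)}\lesssim|T|^{1/2}$. □

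**Theorem 4.4** (reliability and efficiency)**.** *Let $r^*$ be a nondegenerate minimizer satisfying (1.5). Every design satisfies $\mathcal E\lesssim\mathrm{Err}$ and $M-J^*\lesssim\mathrm{Err}^2$. If $r_H\in\mathcal N$ and $h_{\mathcal T}\le h_*$, then*

$$\mathcal E^2\approx\mathrm{Err}^2\approx M-J^*.$$

*Proof.* The bound $\mathcal E\lesssim\mathrm{Err}$ follows from Lemma 4.3 and (4.4). The assertions on $M$ follow from (2.10), (4.3) and (4.4).

For reliability take $\mathcal T'=\mathcal T$. For $0<t\le1$, the function $tV^\circ$ competes in the definition of $\chi$, so $-G(V^\circ)\le\chi/t+Ct\delta_H^2$. Then (4.4), (1.5) and (4.5) give

$$\delta_H^2\lesssim\|H-Er_H\|^2+\chi/t+t\delta_H^2+(\eta+\zeta)(\delta_H+\eta+\zeta).$$

Choosing $t$ small and absorbing the terms with $\delta_H$, we obtain $\delta_H\lesssim\mathcal E$. □

## 5. The adaptive sequential quadratic programming algorithm

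We write $\mathcal E_k$, $M_k$ and $r_k$ for the estimator, merit and shape of the design $(\mathcal T_k,H_k)$. Integrals and finite dimensional convex programs are assumed to be computed exactly.

> **ASQP algorithm.** Given a design $(\mathcal T_0,H_0)$ and $\theta\in(0,1)$, repeat for $k=0,1,\dots$
>
> (1) `ESTIMATE`: compute $\mathcal E_k$ and $M_k$, and set $\mathrm{tol}=\theta\mathcal E_k$.
>
> (2) $(\hat{\mathcal T},\hat H)=$ `OPTIMIZE`$(\mathcal T_k,H_k)$, and $\hat J_k=J^+(\hat{\mathcal T},\hat H)$.
>
> (3) $(\mathcal T_{k+1},H_{k+1})=$ `REMESH`$\big(\hat{\mathcal T},\hat H,\tfrac12(M_k+\hat J_k)\big)$.

### 5.1. The module OPTIMIZE

This module calls three routines.

`APPROXJ`$(\mathcal T,H)$ replaces $\mathcal T$ by $\mathcal T^{(1)}$ as long as $\eta(\mathcal T,H)>\mathrm{tol}$.

`DIRECTION`$(\mathcal T,H)$ computes the gradient $G$ of the design. Keeping $G$ fixed, it replaces $\mathcal T$ by $\mathcal T^{(1)}$ as long as $\zeta(\mathcal T,G)>\mathrm{tol}$. It returns this mesh and the solution $V$ of

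$$\min\big\{G(V)+\tfrac12\|V\|^2:\ H+V\in\mathcal K(\mathcal T),\ \ \|H+V-H_k\|\le\theta^{-1/8}\mathcal E_k\big\}.\tag{5.1}$$

`LINESEARCH`$(\mathcal T,H,V)$ applies `APPROXJ` to $(\mathcal T,H+\mu V)$ for each $\mu=2^{-i}$ in $[\theta/(2k+2),1]$. It returns the resulting design with the least $J^+$.

> `OPTIMIZE`$(\mathcal T,H)$
>
> (a) $\mathcal T=$ `APPROXJ`$(\mathcal T,H)$.
>
> (b) $J_{\rm old}=J^+(\mathcal T,H)$.
>
> (c) $(\mathcal T,V)=$ `DIRECTION`$(\mathcal T,H)$.
>
> (d) $(\mathcal T,H)=$ `LINESEARCH`$(\mathcal T,H,V)$.
>
> (e) If $J^+(\mathcal T,H)\le J_{\rm old}-\mathrm{tol}^2$, go to (b).
>
> (f) Return a design with the least $J^+$ among the input and the outputs of (a) and (d).

Since $\mathrm{tol}>0$, the routines terminate by Lemma 4.2 and (4.2). The loop terminates because $J^+\ge\min J$. By (f),

$$M_k-\hat J_k\ge\|H_k-Er_k\|^2+h_{\mathcal T_k}^{2m}>0.\tag{5.2}$$

### 5.2. The module REMESH

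This module spends at most half of the gain $M_k-\hat J_k$ on a simpler design. It first resets the interior of the map, setting $H^\circ=Er_{\hat H}$. It then transfers the discrete state and adjoint by composing them with $\Phi_{\hat H}^{-1}\circ\Phi_{H^\circ}$, and calls the results $W^\circ,Y^\circ$. The same composition sends $w_{\hat H},y_{\hat H}$ to $w_{H^\circ},y_{H^\circ}$. Hence

$$\|W^\circ-w_{H^\circ}\|+\|Y^\circ-y_{H^\circ}\|\lesssim\eta(\hat{\mathcal T},\hat H).\tag{5.3}$$

Let $N$ be at least the size of the macro mesh. For the known triple $U^\circ=(H^\circ,W^\circ,Y^\circ)$ one can construct a mesh $\mathcal T[N]$ with

$$\#\mathcal T[N]\approx N,\qquad h_{\mathcal T[N]}\lesssim N^{-1/d},\qquad\operatorname{dist}(U^\circ,\mathcal T[N])\lesssim\min_{\#\mathcal T\le N}\operatorname{dist}(U^\circ,\mathcal T).\tag{5.4}$$

The distance is taken componentwise and ignores the constraints in $\mathcal K$. The construction combines three known results.

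- On conforming meshes, the squared distance is equivalent to the sum of the squared elementwise best errors [28].
- For such local errors, the tree algorithm of [7] finds, with $O(N)$ bisections, a partition whose error is at most a constant times the least error attainable with $N$ bisections.
- The conforming closure of this partition has $O(N)$ elements [6, 27].

An overlay with a uniform mesh of about $N$ elements then gives (5.4).

Let $H[N]$ be the $H^1$ projection of $H^\circ$ onto $\mathcal K(\mathcal T[N])$. Starting from the size of the macro mesh and doubling $N$, `REMESH` returns the first design with

$$M(\mathcal T[N],H[N])\le\tfrac12(M_k+\hat J_k).\tag{5.5}$$

As $N\to\infty$, the left side tends to $J(\hat H)\le\hat J_k$, by Lemma 2.1, (C) and (4.1). So the search terminates, by (5.2).

## 6. Convergence and optimality

### 6.1. Global convergence

**Proposition 6.1** (stationarity)**.** *The sequence $M_k$ decreases, and $h_{\mathcal T_k}\to0$. Every accumulation point $\bar r$ of $(r_k)$ is stationary, and $J(\bar r)=\lim M_k$.*

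*Proof.* By (5.5), $M_k-\hat J_k\le2(M_k-M_{k+1})$. Since $M_k\ge\min J$, both sides tend to zero. By (5.2), so do $h_{\mathcal T_k}$ and $\|H_k-Er_k\|$.

Pass to a subsequence with $r_k\to\bar r$. Then $H_k\to\bar H=E\bar r$ in $H^1$. By (C) and (4.1), $\eta\to0$ for the map $H_k$ on $\mathcal T_k$ and on any refinement of it. The gradients of these designs converge to $J'(\bar H)$. Also $M_k$ and $\hat J_k$ converge to $J(\bar r)$.

Suppose that $J'(\bar r)(\tilde r-\bar r)<0$ for some $\tilde r\in\mathcal U_{\rm ad}$. Lemma 2.1 provides $\tilde H_k\in\mathcal K(\mathcal T_k)$ converging to $E\tilde r$. Testing with a fixed small multiple of $\tilde H_k-H_k$ shows that $\chi$ stays bounded away from zero, and hence so does $\mathcal E_k$. A fixed small multiple is therefore feasible in the first call of (5.1). Its solution $V_k$ then satisfies $G(V_k)\le-c_1$, for some $c_1>0$ and all large $k$.

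Any fixed $\mu=2^{-i}$ is tried by `LINESEARCH` for large $k$. By (2.3) and (4.1), the trial design has $\eta\lesssim\mu+o(1)$. Using (2.3) and (4.3), we obtain

$$\hat J_k\le J(\bar r)-c_1\mu+C\mu^2+o(1).$$

For small $\mu$ this contradicts $\hat J_k\to J(\bar r)$. □

### 6.2. Error reduction

From now on, $r^*$ is a nondegenerate minimizer satisfying (1.5).

**Lemma 6.2** (output of OPTIMIZE)**.** *There are $\theta_1,\delta_1>0$ with the following property. If $\theta\le\theta_1$, $h_{\mathcal T_k}\le h_*$ and $\theta^{-1/8}\mathrm{Err}_k\le\delta_1$, then*

$$0\le\hat J_k-J^*\lesssim\theta^{1/4}\,\mathrm{Err}_k^2,\qquad\|U^\circ-(H^*,w^*,y^*)\|\lesssim\theta^{1/8}\,\mathrm{Err}_k.\tag{6.1}$$

*All meshes used by `OPTIMIZE` have at most $C(\theta)\#\mathcal T_k$ elements.*

*Proof.* Set $A=\theta^{-1/8}\mathrm{Err}_k$. For small $\delta_1$ we have $r_k\in\mathcal N$, so $\mathcal E_k\approx\mathrm{Err}_k$ by Theorem 4.4. In particular $\mathrm{tol}\lesssim\theta A$. All maps $H$ that occur lie in the ball of (5.1) around $H_k$. They satisfy $\delta_H\lesssim A$, and hence $r_H\in\mathcal N$.

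Consider one pass through (b)–(e), starting from $H$, and put $\Delta=J(H)-J^*$. Let $\mathcal T'$ be the mesh returned by `DIRECTION`, and $V^\circ=I_{\mathcal T'}H^*-H$. We have

$$\|I_{\mathcal T'}H^*-H_k\|=\|I_{\mathcal T'}(H^*-H_k)\|\lesssim\mathrm{Err}_k .$$

For small $\theta$, the function $tV^\circ$ is therefore feasible in (5.1) for all $t\in[0,1]$. Since $\eta$ and $\zeta'$ are at most $\mathrm{tol}$, (4.5) and (2.10) give $G(V^\circ)\le-c\Delta+C\theta A^2$. Taking $t=\theta^{1/2}$, we see that the solution of (5.1) satisfies

$$G(V)\le tG(V^\circ)+\tfrac12t^2\|V^\circ\|^2\le-c\,\theta^{1/2}\Delta+C\theta A^2 .$$

`LINESEARCH` tries some $\mu\in[\theta/2,\theta]$, and $\|V\|\lesssim A$. By (2.7), (2.8) and (4.3), its output satisfies

$$J^+\le J(H)+\mu G(V)+C\theta^2A^2\le J_{\rm old}-c\,\theta^{3/2}\Delta+C\theta^2A^2 .$$

In the last pass $J^+>J_{\rm old}-\mathrm{tol}^2$. Hence, in that pass, $\Delta\lesssim\theta^{1/2}A^2=\theta^{1/4}\mathrm{Err}_k^2$. Since $\hat J_k\le J_{\rm old}\le J(H)+3\,\mathrm{tol}^2$, the first bound in (6.1) follows. By (2.10) and (4.3),

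$$\|r_{\hat H}-r^*\|_{1/2}^2+\eta(\hat{\mathcal T},\hat H)^2\lesssim\hat J_k-J^* .$$

Together with (2.1), (2.5) and (5.3), this gives the second bound.

Each pass but the last lowers $J^+$ by at least $\mathrm{tol}^2$. Also $J^+-J^*$ is nonnegative and is initially $\lesssim\mathrm{Err}_k^2$. So there are $O(\theta^{-2})$ passes. On entry to any call of `APPROXJ` or `DIRECTION`, the quantity to be reduced is $\lesssim A\lesssim\theta^{-9/8}\mathrm{tol}$, by (2.5), (4.1) and Lemma 4.3. By Lemma 4.2 and (4.2), the number of refinements in each call is bounded in terms of $\theta$. □

### 6.3. Proof of Theorem 1.2

The first assertion is Proposition 6.1. Now let $r^*$ be an accumulation point. Then $M_k\downarrow J^*$ and $h_{\mathcal T_k}\to0$. By Theorem 4.4, the hypotheses of Lemma 6.2 hold for arbitrarily large $k$.

Suppose that they hold for a large $k$. If $h_{\mathcal T[N]}\le h_*$, then $I_{\mathcal T[N]}H^*$ competes in the projection that defines $H[N]$. Hence

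$$\|H[N]-H^*\|\le2\|H^\circ-H^*\|+\|H^*-I_{\mathcal T[N]}H^*\|.\tag{6.2}$$

For the accepted value of $N$, the right side is small by (6.1) and because $h_{\mathcal T_{k+1}}$ is small. Thus $r_{k+1}\in\mathcal N$, after decreasing $\delta_1$ if necessary, and $\mathrm{Err}_{k+1}^2\approx M_{k+1}-J^*$. Since $M_k\downarrow J^*$, the hypotheses of Lemma 6.2 hold for $k+1$, and so for all later indices. Theorem 4.4 gives the first assertion in (1.6).

By (5.5), (6.1) and Theorem 4.4,

$$M_{k+1}-J^*\le\big(\tfrac12+C\theta^{1/4}\big)(M_k-J^*)\le\tfrac34(M_k-J^*)$$

if $\theta$ is small. This is the second assertion.

For the third, let $N$ be the value accepted in iteration $k$. By (5.4), $N\approx\#\mathcal T_{k+1}\to\infty$. For large $k$, the value $N/2$ was thus tried and rejected, and $h_{\mathcal T[N/2]}\le h_*$. By (5.4) and (6.1),

$$\operatorname{dist}\big((H^*,w^*,y^*),\mathcal T[N/2]\big)\lesssim\sigma(N/2)+\theta^{1/8}\mathrm{Err}_k .$$

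Combining this with (6.2), (2.5), (4.1) and the upper bound of Theorem 4.4, we obtain

$$M(\mathcal T[N/2],H[N/2])-J^*\lesssim\sigma(N/2)^2+N^{-2m/d}+\theta^{1/4}\mathrm{Err}_k^2 .$$

Rejection means that the left side exceeds $\frac12(M_k-J^*)\gtrsim\mathrm{Err}_k^2$. For small $\theta$ we absorb the last term and conclude that

$$\mathrm{Err}_{k+1}\lesssim\mathrm{Err}_k\lesssim\sigma(N/2)+N^{-m/d}.$$

This is the third assertion. The bound on the intermediate meshes follows from Lemma 6.2 and (5.4). □

## 7. The exterior Bernoulli problem

Here $J(r)=\int_{\Omega_r}|\nabla u|^2+\lambda|\Omega_r|$. We first recall why there is a smooth solution; see also Acker and Meyer [1].

By [4], the functional $\int|\nabla u|^2+\lambda|\{u>0\}|$ has a compactly supported minimizer $u$ with $u=1$ on $K$. Let $u_s$ be its contraction by a factor $s<1$ about a point of the ball with respect to which $K$ is star-shaped. Then $u_s$ minimizes the functional with $\lambda/s^2>\lambda$, for a subset of $K$. Using $\max(u,u_s)$ and $\min(u,u_s)$ as competitors gives $\{u_s>0\}\subset\{u>0\}$. So the free boundary is a Lipschitz radial graph $r^*$. It is smooth by [9, 22], and $|\nabla u|^2=\lambda$ on it, which means $J'(r^*)=0$.

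We assume that $r^*$ is strictly admissible. This can be arranged by taking $\tau\Gamma_D$ to be a dilate of $\partial K$, close to $\partial K$, and by choosing loose bounds in (1.3).

### 7.1. Shape Hessian

**Lemma 7.1** (coercivity)**.** *The shape $r^*$ is a nondegenerate minimizer.*

*Proof.* Let $\kappa$ be the sum of the principal curvatures of $\Gamma^*$, positive for spheres. Differentiating the boundary form of (2.4) gives

$$J''(r^*)[e,e]=2\int_{\Omega^*}|\nabla v|^2+2\int_{\Gamma^*}\kappa v^2,$$

where $v$ is harmonic, vanishes on $\Sigma$, and equals $\sqrt\lambda\,e\,\hat x\cdot\nu$ on $\Gamma^*$.

The function $v_0=-x\cdot\nabla u$ is harmonic and nonnegative, hence positive. On $\Gamma^*$ it satisfies $v_0=\sqrt\lambda\,x\cdot\nu$ and $\partial_\nu v_0+\kappa v_0=\sqrt\lambda$. For smooth $v$ vanishing near $\Sigma$, the pointwise inequality $|\nabla v|^2\ge\nabla v_0\cdot\nabla(v^2/v_0)$ yields

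$$\int_{\Omega^*}|\nabla v|^2+\int_{\Gamma^*}\kappa v^2\ge\int_{\Gamma^*}\frac{v^2}{x\cdot\nu}.$$

By density this holds for all $v\in H^1(\Omega^*)$ vanishing on $\Sigma$. The left side therefore controls $\int_{\Gamma^*}v^2$, then $\int_{\Omega^*}|\nabla v|^2$, and finally $\|e\|_{1/2}^2$. □

### 7.2. Convexity

Put $\psi(r)=r^{d-2}$ if $d\ge3$, and $\psi(r)=\log r$ if $d=2$. The set $\psi(\mathcal U_{\rm ad})$ is convex. The next lemma is a form of the radial averaging principle of Bandle and Marcus [5], and we include its short proof.

**Lemma 7.2** (convexity)**.** *$J$ is a convex function of $\psi(r)$.*

*Proof.* The volume is convex in $\psi(r)$. For the Dirichlet integral, comparison with dilates and the strong maximum principle give $x\cdot\nabla u<0$ in $\Omega_r$. The level sets $\{u=1-s\}$ are thus radial graphs $R(\hat x,s)$. With $v=\psi(R)$, the Dirichlet integral becomes

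$$\int_S\int_0^1\frac{(d-2)^2v^2+|\nabla_Sv|^2}{(d-2)\,\partial_sv}\quad(d\ge3),\qquad\int_S\int_0^1\frac{1+|\nabla_Sv|^2}{\partial_sv}\quad(d=2).$$

Both integrands are convex for $\partial_sv>0$. A convex combination of two such functions $v$ describes the level sets of a competitor in the intermediate domain. Dirichlet's principle concludes the proof. □

### 7.3. Proof of Theorem 1.3

Let $r\in\mathcal U_{\rm ad}$, $e=r-r^*$ and $\epsilon=\|e\|_{1/2}$. Define $r_t\in\mathcal U_{\rm ad}$ by $\psi(r_t)=(1-t)\psi(r^*)+t\psi(r)$, and put $j(t)=J(r_t)$.

The difference $r_t-r^*$ is $te$ times a function that is uniformly Lipschitz and bounded away from zero. By (2.1), (2.9) and Lemma 7.1, there is $t_0>0$, independent of $r$, with $j(t_0)-j(0)\gtrsim t_0^2\epsilon^2$. Since $j$ is convex,

$$J'(r)\dot r_1=j'(1)\ge\frac{j(t_0)-j(0)}{t_0}\gtrsim\epsilon^2,\qquad\dot r_1=\frac{\psi(r)-\psi(r^*)}{\psi'(r)} .\tag{7.1}$$

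If $r$ is stationary, then $j'(1)\le0$, because $-\dot r_1$ is a limit of the feasible directions $(r_t-r)/(1-t)$. So $r^*$ is the only stationary shape. Proposition 6.1 and compactness give $r_k\to r^*$.

Next, $\dot r_1-e$ is $e^2$ times a smooth function of $(r^*,r)$. As $\epsilon\to0$, it is thus $o(\epsilon)$ in $H^{1/2}$ and $o(1)$ in $W^{1,\infty}$. By (2.6) with $H=Er$, we have $J'(r)(\dot r_1-e)=o(\epsilon^2)$. So (7.1) implies (1.5), and Theorem 1.2 applies.

Finally let $d=2$. The triple $(H^*,w^*,y^*)$ is smooth on each closed macro element, except for the usual corner singularities at the vertices of $K$. Such functions are approximated at the rate $N^{-m/2}$ on graded bisection meshes [18]. Hence $\sigma(N)\lesssim N^{-m/2}$. □

## 8. Conclusions and further comments

- Near a smooth nondegenerate minimizer satisfying (1.4), the shape gradient is strongly monotone towards the minimizer on the whole Lipschitz class (1.3). Fake corners thus create no stationary shapes there. The iterates never have to approach the minimizer in a norm in which $J$ can be expanded.

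- The algorithm keeps the dynamic tolerances and the coarsening of [24], but it is not the code tested there. It uses the $H^1(D)$ metric instead of a Laplace–Beltrami metric, constraints on the map, and the product bound (4.1) instead of local dual weights. Refinement is uniform, and the meshes become graded through `REMESH`.

- Optimality refers to the number of elements. We do not estimate the cost of quadrature or of the convex programs, and $\theta_*$ and $k_0$ are not explicit.

- The corners and edges of the fixed boundary are resolved in the sense of (1.6), but the optimal free boundary is assumed smooth. The pointed drag minimizer and the by-pass problem of [24] are therefore not covered by the rate statements. It remains open whether an analogue of (1.5) holds at a genuine corner, and whether (1.4) can be dropped outside the Bernoulli case.
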